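# PARTIAL DIMENSION REDUCTION FROM PAIRS: DIFFERENCING AND ITS COST

Claude

*Autonomous unpublished manuscript*

We ask whether a categorical predictor can be removed from a dimension reduction problem by subtracting two observations that share its level. Suppose that the quantitative predictors are normal within levels, with a common covariance matrix. We show that the partial central subspace is then exactly the central subspace of the differenced regression, however the response depends on the predictors and the level. Among distributions in two or more dimensions with continuous positive densities and finite variances, only this normal model has the property. We then study estimation in the same model, with unknown level means, a fixed number of predictors and response slices whose probabilities are bounded below. Let $\lambda$ be a lower bound for the relevant eigenvalues of partial sliced inverse regression. The worst-case number of levels needed to recover the subspace is doubly exponential in $1/\lambda$ with two observations per level, and of order $\lambda^{-2}$ with three.

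*Key words and phrases.* Hardy's uncertainty principle, incidental parameters, matched pairs, partial central subspace, SIR.

## 1. Introduction.

Consider the regression of a response $Y$ on a vector $\mathbf X\in\mathbb R^p$ and a categorical predictor $W$ with $C$ levels. Chiaromonte, Cook and Li (2002) introduced the *partial central subspace* $\mathcal S^{(W)}_{Y|\mathbf X}$, which collects the linear combinations of $\mathbf X$ that are needed once $W$ is known. They observed that it can differ from the marginal central subspace $\mathcal S_{Y|\mathbf X}$ in either direction, and they estimated it by pooling sliced inverse regression [SIR; Li (1991)] over the subpopulations defined by $W$. Their conditions on the predictors hold when the subpopulations are normal with a common covariance matrix.

When $W$ labels twins or matched pairs, there is little to slice within a subpopulation. In an additive linear model one would eliminate $W$ by regressing the difference $\Delta Y$ of the two responses on the difference $\Delta\mathbf X$ of the two predictor vectors. Nothing cancels in this way when each subpopulation has its own unknown nonlinear regression. Nevertheless, we show that for normal subpopulations with a common covariance matrix,

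$$
\mathcal S^{(W)}_{Y|\mathbf X}=\mathcal S_{\Delta Y|\Delta\mathbf X}. \tag{1}
$$

For $p\ge2$, and under mild regularity, the validity of (1) for all responses characterizes this model.

Pairs therefore identify the subspace. Our main result measures how well they do so. Keep the normal model, fix $p$ and a system of slices with probabilities bounded below, and suppose that the subspace has dimension $0<d<p$. Let the $d$th eigenvalue of the partial SIR matrix be at least $\lambda$. We prove that the threshold for uniformly consistent estimation is at

$$
\lambda\asymp\frac1{\log\log C}\quad\text{for pairs},\qquad
\lambda\asymp\frac1{\sqrt C}\quad\text{for triples}.
$$

The lower bounds cover all estimators, including those that do not take differences. The gap is caused by the unknown subpopulation means. It vanishes when they are equal, and it appears as soon as they are allowed any fixed positive dispersion.

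Later work on partial reduction treats unequal covariances [Wen and Cook (2007)], second inverse moments [Shao, Cook and Weisberg (2009)] and continuous $W$ [Feng, Wen, Yu and Zhu (2013)]. For clusters of bounded size, Nghiem and Hui (2024) prove consistency in a parametric inverse regression model. The closest minimax results are those of Niu, Su, Xu and Yang (2024) on a subspace shared by many regressions. Their predictors are centered, and two observations per group give rates polynomial in the signal. Unknown means are incidental parameters in the sense of Neyman and Scott (1948). Related results for two-period panels include those of Manski (1987) and Chamberlain (2010) on binary choice with an additive effect, and those of Chernozhukov et al. (2015) on derivatives in nonseparable models. To our knowledge, neither (1) nor the iterated logarithm has appeared before.

Section 2 fixes notation. Section 3 gives (1), its converse and a quantitative version. Section 4 treats estimation and testing, and Section 5 contains closing remarks. Proofs are collected in the Appendix.

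## 2. Partial dimension reduction.

Let $\pi_w=\Pr(W=w)>0$, and let $(\mathbf X_w,Y_w)$ have the distribution of $(\mathbf X,Y)$ given $W=w$. Write $\mathbf P_{\mathcal S}$ for the orthogonal projection on $\mathcal S$. The partial central subspace is the smallest $\mathcal S$ such that

$$
Y\perp\!\!\!\perp\mathbf X\mid(\mathbf P_{\mathcal S}\mathbf X,W). \tag{2}
$$

Omitting $W$ gives the ordinary central subspace. All predictors below have positive densities on $\mathbb R^p$, so these subspaces exist [Cook (1998), Chapter 6]. Our working model is

$$
\mathbf X_w\sim N(\boldsymbol\mu_w,\boldsymbol\Sigma),\qquad w=1,\dots,C, \tag{3}
$$

with $\boldsymbol\Sigma$ positive definite. The distributions of $Y_w|\mathbf X_w$ are unrestricted.

Put $\mathbf Z_w=\boldsymbol\Sigma^{-1/2}(\mathbf X_w-\boldsymbol\mu_w)$. Fix a partition of the line into $H\ge2$ slices, let $\tilde Y$ be the label of the slice containing $Y$, and set

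$$
f_{wh}=\Pr(\tilde Y_w=h),\qquad \boldsymbol\nu_{wh}=\mathrm E\{\mathbf Z_w1(\tilde Y_w=h)\}.
$$

The partial SIR matrix is

$$
\boldsymbol\Theta^{(W)}=\sum_w\pi_w\boldsymbol\Theta_w,\qquad
\boldsymbol\Theta_w=\sum_{h:f_{wh}>0}\boldsymbol\nu_{wh}\boldsymbol\nu_{wh}'/f_{wh}.
$$

We denote its eigenvalues by $\theta_1\ge\dots\ge\theta_p$. Under (3), its span lies in $\boldsymbol\Sigma^{1/2}\mathcal S^{(W)}_{Y|\mathbf X}$ [Chiaromonte, Cook and Li (2002), Section 4].

## 3. The differenced regression.

Draw $W$, and then draw $(\mathbf X^1,Y^1)$ and $(\mathbf X^2,Y^2)$ independently from subpopulation $W$. Let $\Delta\mathbf X=\mathbf X^1-\mathbf X^2$ and $\Delta Y=Y^1-Y^2$. The regression of $\Delta Y$ on $\Delta\mathbf X$ is marginal, in that $W$ has been discarded.

### 3.1. *Partial and differenced dimension reduction.*

**PROPOSITION 3.1.** *Under* (3), *a subspace $\mathcal S$ satisfies* (2) *if and only if $\Delta Y\perp\!\!\!\perp\Delta\mathbf X\mid\mathbf P_{\mathcal S}\Delta\mathbf X$. In particular,* (1) *holds.*

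That differencing adds no directions is elementary. It is close to the reasoning behind contour and directional regression, which use differences within a single population [Li, Zha and Chiaromonte (2005), Li and Wang (2007)]. That it loses none, even after mixing over subpopulations, rests on the critical case of Hardy's (1933) uncertainty principle. The assumption on the predictors is also necessary.

**PROPOSITION 3.2.** *Let $p\ge2$, and let each $\mathbf X_w$ have a continuous positive density and finite second moments. If $\mathcal S_{\Delta Y|\Delta\mathbf X}\subseteq\mathcal S^{(W)}_{Y|\mathbf X}$ for every conditional distribution of $Y|(\mathbf X,W)$, then* (3) *holds.*

### 3.2. *Differencing and the partial SIR matrix.*

Let $A=1(\tilde Y^1=\tilde Y^2)$ indicate a concordant pair, and let $\Delta\mathbf Z=\boldsymbol\Sigma^{-1/2}\Delta\mathbf X$, which is $N(0,2\mathbf I_p)$ under (3). Define

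$$
\Psi(\mathbf s)=e^{\|\mathbf s\|^2}\,\mathrm E\{A\cos(\mathbf s'\Delta\mathbf Z)\},\qquad\mathbf s\in\mathbb R^p. \tag{4}
$$

We have $\Psi(0)\le1$, and $\Psi$ is constant along directions orthogonal to $\boldsymbol\Sigma^{1/2}\mathcal S^{(W)}_{Y|\mathbf X}$. The next result bounds the frequency by which a partial SIR direction must show up in $\Psi$.

**PROPOSITION 3.3.** *Assume* (3). *Let $\mathbf v$ be a unit vector and let $R\ge e^6$. If $\Psi(t\mathbf v)\le4$ for all $|t|\le R$, then*

$$
\mathbf v'\boldsymbol\Theta^{(W)}\mathbf v\le 2000\sqrt H/\log R .
$$

Because of the factor $e^{\|\mathbf s\|^2}$, an average over $C$ pairs estimates $\Psi$ only up to frequencies of order $\sqrt{\log C}$. This suggests the threshold $1/\log\log C$. We show next that it is attained and that no other use of the data improves its order.

## 4. Inference from pairs and triples.

We now take $\pi_w=1/C$ and observe $m$ independent copies $(\mathbf X_w^j,Y_w^j)$ from each subpopulation, independently across subpopulations. Fix $0<\varepsilon\le1/(2H)$. Let $\mathcal P_d(\lambda)$ consist of the regressions satisfying (3) and

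$$
\dim\mathcal S^{(W)}_{Y|\mathbf X}=d,\qquad\theta_d\ge\lambda,\qquad f_{wh}\ge\varepsilon\ \text{ for all }w,h,
$$

with no eigenvalue condition when $d=0$. The minimax risk, in the spectral norm on the standardized scale, is

$$
\mathcal R_m(C,\lambda)=\inf_{\hat{\mathcal S}}\sup_{\mathcal P_d(\lambda)}
\mathrm E\big\|\mathbf P_{\boldsymbol\Sigma^{1/2}\hat{\mathcal S}}-\mathbf P_{\boldsymbol\Sigma^{1/2}\mathcal S^{(W)}_{Y|\mathbf X}}\big\|^2 .
$$

Unless stated otherwise, $1\le d<p$. The positive constants $c,K,\lambda_0,C_0$ depend only on $p,H,\varepsilon,m$ and may change from line to line.

### 4.1. *Estimating the subspace.*

Let $\Delta\mathbf X_w$ and $A_w$ be computed from the pair in subpopulation $w$, and form

$$
\hat{\boldsymbol\Sigma}=\frac1{2C}\sum_w\Delta\mathbf X_w\Delta\mathbf X_w',\qquad
\hat\Psi(\mathbf s)=\frac{e^{\|\mathbf s\|^2}}C\sum_wA_w\cos(\mathbf s'\hat{\boldsymbol\Sigma}^{-1/2}\Delta\mathbf X_w),
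$$

$$
\hat{\mathbf M}_R=\int_{\|\mathbf s\|\le2R}\nabla\hat\Psi(\mathbf s)\nabla\hat\Psi(\mathbf s)'\,d\mathbf s. \tag{5}
$$

The estimate is $\hat{\boldsymbol\Sigma}^{-1/2}$ times the span of the leading $d$ eigenvectors of $\hat{\mathbf M}_R$. Zhu and Zeng (2006) used kernel matrices built from Fourier transforms for ordinary dimension reduction.

**PROPOSITION 4.1.** *For $\lambda\le\lambda_0$ and $C\ge C_0$,*

$$
c\min\Big\{1,\frac{\exp(e^{c/\lambda})}C\Big\}\le\mathcal R_2(C,\lambda)\le\min\Big\{1,\frac{\exp(e^{K/\lambda})}C\Big\}.
$$

*The upper bound is attained by* (5) *with $\log R$ a large multiple of $1/\lambda$. For any fixed $\tau>0$, the lower bound remains true under the restrictions $\boldsymbol\Sigma=\mathbf I_p$ and $C^{-1}\sum_w\|\boldsymbol\mu_w\|^2\le2p\tau^2$, with constants that also depend on $\tau$.*

Pairs thus allow root-$C$ estimation at every fixed signal strength, but with a doubly exponential constant. When a third predictor vector is available, replace $\hat{\mathbf M}_R$ by the symmetric part of

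$$
\hat{\boldsymbol\Sigma}^{-1/2}\Big\{\frac1C\sum_wA_w(\mathbf X_w^1-\mathbf X_w^3)(\mathbf X_w^2-\mathbf X_w^3)'\Big\}\hat{\boldsymbol\Sigma}^{-1/2}. \tag{6}
$$

**PROPOSITION 4.2.** *For fixed $m\ge3$, $\lambda\le\lambda_0$ and $C\ge C_0$,*

$$
c\min\{1,(\lambda^2C)^{-1}\}\le\mathcal R_m(C,\lambda)\le K\min\{1,(\lambda^2C)^{-1}\}.
$$

*The same bounds hold for $m=2$ over the subclass in which all $\boldsymbol\mu_w$ are equal.*

This proposition is included for comparison. Products of independent replicates were used for centered predictors by Duchi, Feldman, Hu and Talwar (2022) and Niu et al. (2024), and the rate parallels theirs. Note that (6) does not use the third response. One unlabeled predictor vector per subpopulation removes the double exponential.

### 4.2. *Determining the dimension.*

Take $R=(\log C)^{1/4}$, which does not involve $\lambda$. Let $\hat d$ be the number of eigenvalues of $\hat{\mathbf M}_R$ exceeding $C^{-1/4}$.

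**PROPOSITION 4.3.** *Let $m=2$ and $C\to\infty$. There are constants $c<K$ with the following properties.*

(a) *If $\lambda\ge K/\log\log C$, then $\Pr(\hat d=d)\to1$ uniformly over $\mathcal P_d(\lambda)$, for $0\le d<p$. With $d$ given, the estimator based on this $\hat{\mathbf M}_R$ has maximal risk at most $C^{-1+o(1)}$.*

(b) *If $\lambda\le c/\log\log C$ and $1\le d<p$, then $\mathcal R_2(C,\lambda)$ stays bounded away from zero. For any test of $\mathcal P_{d-1}(\lambda)$ against $\mathcal P_d(\lambda)$, the two maximal error probabilities sum to at least $1-o(1)$.*

## 5. Discussion.

Under (3), identity (1) allows methods for the ordinary central subspace to be applied to differenced data, subject to their own coverage conditions. No model for the effect of $W$ is needed. Section 4 shows, however, that a direction with a sizable partial SIR eigenvalue can be nearly invisible in pairs. When predictor means vary between groups and the regressions are unrestricted, this is a reason to measure the predictors on a third member of each group.

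The bounds concern the worst case, and the least favorable regressions have links that vary across subpopulations. We have not matched the constants inside the double exponential, and we offer (5) as a proof of attainability, not as a practical procedure. The rates under a common link, or with growing $p$, remain open.

## APPENDIX

Throughout, $z=x+iy$. The first lemma is a finite-range form of the Phragmén–Lindelöf argument behind Hardy's theorem. For other quantitative forms of that theorem, see Vemuri (2008) and Saucedo and Tikhonov (2024).

**LEMMA A.1.** *Let $F$ be entire with values in $\mathbb C^n$. Suppose that $\|F(z)\|\le e^{y^2/2}$ everywhere and $\|F(iy)\|\le1$ for $|y|\le R$. Then*

$$
\log\|F(z)\|\le\frac{20|z|^2}{\log(R/|z|)},\qquad0<|z|\le e^{-3}R.
$$

*If the assumptions hold for every $R$, then $F$ is constant.*

PROOF. Taking inner products with unit vectors and reflecting, we may assume that $F$ is scalar and that $z=re^{i\theta}$ lies in the first quadrant. Put $\ell=\log(R/r)$ and $\psi=\pi/2-\theta$. The function

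$$
h(z)=\operatorname{Im}\frac{z^2}{\log(iR/z)}=r^2\,\frac{\ell\sin2\theta-\psi\cos2\theta}{\ell^2+\psi^2}
$$

is harmonic in $D=\{0<r<R,\ \pi/\max(3,\ell)<\theta<\pi/2\}$. We check that $\log|F|\le20h$ on the boundary.

- On the imaginary axis, $h=0$ and $\log|F|\le0$.
- On the arc $r=R$, $\pi/3\le\theta<\pi/2$, we have $h\ge3r^2/\pi$.
- On the segment $\theta=\pi/3$, $0\le\ell\le3$, the numerator exceeds $1/4$ and the denominator is below $10$. Hence $20h\ge r^2/2$.
- On the curve $\theta=\pi/\ell$, $\ell\ge3$, concavity of the sine gives $\ell\sin2\theta\ge3\sqrt3/2$. The numerator therefore exceeds $1$, and $20h\ge10r^2/\ell^2\ge y^2/2$.

At $0$ and $iR$ we have $\log|F|\le0$ and $\liminf h\ge0$. The maximum principle gives $\log|F|\le20h\le20r^2/\ell$ in $D$. If instead $\ell\ge3$ and $\theta\le\pi/\ell$, the claim follows from $y^2/2\le\pi^2r^2/(2\ell^2)$. For the last assertion, let $R\to\infty$ and apply Liouville's theorem. □

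**PROOF OF PROPOSITION 3.1.** After a linear transformation, $\boldsymbol\Sigma=\mathbf I_p$. Let $\mathbf P=\mathbf P_{\mathcal S}$ and $\mathbf Q=\mathbf I_p-\mathbf P$. By normality, (2) is equivalent to

$$
\mathbf Q\mathbf Z_w\perp\!\!\!\perp(Y_w,\mathbf P\mathbf Z_w)\qquad\text{for all }w. \tag{7}
$$

Likewise, the condition on the differences is equivalent to

$$
\mathbf Q\Delta\mathbf Z\perp\!\!\!\perp(\Delta Y,\mathbf P\Delta\mathbf Z). \tag{8}
$$

Since the law of $\mathbf Q\Delta\mathbf Z$ given $W=w$ is free of $w$, (7) implies (8).

For the converse, let $a$ be a Borel function with $|a|\le1$, and define the entire functions

$$
G_w(\mathbf z)=\mathrm E\{a(Y_w)\exp(\mathbf z'\mathbf Z_w-\mathbf z'\mathbf z/2)\},\qquad\mathbf z=\mathbf x+i\mathbf y\in\mathbb C^p.
$$

They satisfy

$$
|G_w(\mathbf z)|\le e^{\|\mathbf y\|^2/2}\,\mathrm E\{|a(Y_w)|e^{\mathbf x'\mathbf Z_w-\|\mathbf x\|^2/2}\}\le e^{\|\mathbf y\|^2/2}. \tag{9}
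$$

Conditional independence within the pair gives

$$
e^{\|\mathbf s\|^2}\mathrm E\{a(Y^1)\overline{a(Y^2)}e^{i\mathbf s'\Delta\mathbf Z}\}=\sum_w\pi_w|G_w(i\mathbf s)|^2. \tag{10}
$$

Take $a(y)=e^{i\omega y}$ with $\omega$ real, $\mathbf s\in\mathcal S$ and a unit vector $\mathbf v\perp\mathcal S$. By (8) and (10), the sum $\sum_w\pi_w|G_w(i\mathbf s+it\mathbf v)|^2$ does not depend on $t\in\mathbb R$. Each function $z\mapsto G_w(i\mathbf s+z\mathbf v)$ is therefore bounded on the imaginary axis. By (9), it is bounded everywhere by $e^{\|\mathbf s\|^2/2}e^{y^2/2}$. Lemma A.1, applied to a small multiple of it, shows that it is constant. This means that

$$
\mathrm Ee^{i\omega Y_w+i(\mathbf s+t\mathbf v)'\mathbf Z_w}=e^{-t^2/2}\,\mathrm Ee^{i\omega Y_w+i\mathbf s'\mathbf Z_w}
$$

for all such $\omega,\mathbf s,t,\mathbf v$, which is (7). □

**PROOF OF PROPOSITION 3.2.** Fix $w$, a nonzero linear form $T=\boldsymbol\beta'\mathbf X$ and a complex Borel function $f$ with $|f|\le1$. Let $Y=0$ when $W\ne w$. When $W=w$, let $Y=\arg f(T)$ with probability $\{1+|f(T)|\}/2$ and $Y=\arg f(T)+\pi$ otherwise, where $\arg0=0$. Then $\mathrm E(e^{iY}|\mathbf X,W=w)=f(T)$. With $q=\Pr(W=w|\Delta\mathbf X)$,

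$$
\mathrm E(e^{i\Delta Y}|\Delta\mathbf X)=1-q+q\,\mathrm E\{f(T^1)\overline{f(T^2)}\mid\Delta\mathbf X,W=w\}.
$$

For $f=0$ the partial central subspace is $\{0\}$, so $q$ is constant. As $w$ is arbitrary, $\Delta\mathbf X\perp\!\!\!\perp W$, and the covariance matrices are equal.

For general $f$, the hypothesis now makes the last conditional expectation a function of $\Delta T$. By polarization, the same is true of $\mathrm E\{f(T^1)|\Delta\mathbf X,W=w\}$. Thus, within subpopulation $w$,

$$
(T^1,T^2)\perp\!\!\!\perp\Delta\mathbf X\mid\Delta T \tag{11}
$$

for every linear form $T$.

Standardize $\mathbf X_w$. Take orthonormal $\boldsymbol\beta,\boldsymbol\gamma$, and put $U=\boldsymbol\gamma'\mathbf X_w$, $a(t)=\mathrm E(U|T=t)$ and $b(t)=\mathrm E(U^2|T=t)$. These functions are locally integrable, because the density of $T$ is locally bounded below. Applying (11) to $\Delta U$ shows that $a(t_1)-a(t_2)$ is almost everywhere a function of $t_1-t_2$. The operator $\partial_1+\partial_2$ annihilates it as a distribution, so $a$ is affine. Since $\mathrm EU=\mathrm E(UT)=0$, we get $a=0$. Applying (11) to $(\Delta U)^2$ then shows that $b(t_1)+b(t_2)$ is a function of $t_1-t_2$. Hence $b$ is constant, and $b=1$.

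The remaining step is classical [Kelker (1970), Eaton (1986)]. Since $a=0$ for all $\boldsymbol\beta,\boldsymbol\gamma$, the characteristic function of $\mathbf X_w$ has zero tangential derivatives and so has the form $\varphi(\|\mathbf s\|)$. Since $b=1$, differentiating twice along $\boldsymbol\gamma$ at $t\boldsymbol\beta$ gives $\varphi'(t)/t=-\varphi(t)$. Thus $\varphi(t)=e^{-t^2/2}$. □

**PROOF OF PROPOSITION 3.3.** Let $G_{wh}$ be $G_w$ for the indicator $a$ of slice $h$. Summing (10) over $h$ gives

$$
\Psi(\mathbf s)=\sum_{w,h}\pi_w|G_{wh}(i\mathbf s)|^2. \tag{12}
$$

The first inequality in (9) gives $\sum_h|G_{wh}(z\mathbf v)|\le e^{y^2/2}$. Thus $F(z)=\frac12(\sqrt{\pi_w}\,G_{wh}(z\mathbf v))_{w,h}$ satisfies the assumptions of Lemma A.1. Take $r^2=(\log R)/40$. Then $\log(R/r)\ge\frac12\log R\ge3$, so $\|F\|\le e$ on $|z|=r$. If $b_{wh}^2$ is the mean of $|G_{wh}(z\mathbf v)|^2$ over this circle, it follows that $\sum\pi_wb_{wh}^2\le4e^2$.

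We now use positivity, as in Glaeser's (1963) inequality. Fix $w,h$ with $f_{wh}>0$, and write $b=b_{wh}$ and $G_{wh}(z\mathbf v)=\sum c_jz^j$. Then $c_0=f_{wh}$, $c_1=\mathbf v'\boldsymbol\nu_{wh}$ and $|c_j|r^j\le b$. For real $|t|\le1/2$,

$$
0\le G_{wh}(rt\mathbf v)\le c_0+c_1rt+2bt^2.
$$

The choice $t=-c_1r/(4b)$ gives $c_1^2/c_0\le8b/r^2$. By the Cauchy–Schwarz inequality,

$$
\mathbf v'\boldsymbol\Theta^{(W)}\mathbf v\le\frac8{r^2}\sum_{w,h}\pi_wb_{wh}\le\frac{640e\sqrt H}{\log R}.\qquad\square
$$

The lower bound for pairs requires bounded links with a substantial slope but a nearly constant correlation within pairs. In the next lemma, all constants are absolute.

**LEMMA A.2.** *For every sufficiently large integer $L$ there are smooth functions $g_1,g_2,g_3:\mathbb R\to[-\frac12,\frac12]$ of compact support, and a number $k_0\in[0,\frac14]$, with the following properties.*

(a) *$\mathrm Eg_3'(T)\ge c/\sqrt L$ for every normal $T$ with $|\mathrm ET|\le1$ and $\operatorname{Var}(T)\le1$.*

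(b) *Let $V\sim N(0,\frac12)$ and $k(u)=\frac13\sum_j\mathrm E\{g_j(V+u)g_j(V-u)\}$. For every centered normal $U$ with variance at most $\frac12$,*

$$
\mathrm E\{k(U)-k_0\}^2+\mathrm E\{k'(U)\}^2\le\exp(-2^L).
$$

PROOF. We construct an odd entire function, complete it to a solution of a quadratic identity, and approximately invert the Gaussian transform.

*A function bounded on both axes.* We use a product of the kind employed by Ingham (1934). Let $R^2=L2^L$, $r_j=L2^{L-j}$ and $n_j=\lceil r_j/j^2\rceil$. With $S(\omega)=\sin\omega/\omega$, set

$$
B(z)=\frac z{\sqrt L}\,S(z^2/L)\prod_{j=1}^LS(z^2/r_j)^{n_j}.
$$

This function is entire, odd and real on the real axis. It satisfies $|B|\le1$ on both axes, and $B'(0)=L^{-1/2}$. We claim that

$$
|B(z)|\le e^{1+2400y^2}\quad(|z|<R),\qquad|B(z)|\le e^{40}\quad(|z|^2<2L). \tag{13}
$$

If $b=|\operatorname{Im}\omega|$, then $|S(\omega)|\le e^b/|\omega|$. The formula $S(\omega)=\frac12\int_{-1}^1e^{i\omega t}dt$ also gives

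$$
|S(\omega)|\le(\sinh b)/b\le e^{b\min(1,|\omega|)}.
$$

Put $\eta=|\operatorname{Im}z^2|$. By these bounds, the factor preceding the product has modulus at most $e^{\eta/L}$.

Let $|z|<R$. Let $q$ be the least $j$ with $2r_j\le|z|^2$, and let $q=L+1$ if there is none. Then $q\ge2$, and $|z|^2/r_j<2^{j-q+2}$ for $j<q$. Use the first bound on $S$ for $j\ge q$ and the second for $j<q$. Since $n_j/r_j\le j^{-2}+r_j^{-1}$ and $\sum r_j^{-1}\le2/L$,

$$
\log|B(z)|\le\eta\Big\{\frac3L+\sum_{j\ge q}\frac1{j^2}+4\sum_{j<q}\frac{2^{j-q}}{j^2}\Big\}-1(q\le L)\,n_q\log2.
$$

The three terms in braces are at most $6/q$, $2/q$ and $12/q$. For the last one, use $j^{-2}\le(q-j+1)/q$. Taking $q=L+1$ proves the second bound in (13).

If $q\le L$, then $|z|^2<4r_q$, so $n_q\log2\ge|z|^2/(6q^2)$. If $q=L+1$, then $|z|^2/(6q^2)\le1$. In both cases, since $\eta\le2|z||y|$,

$$
\log|B(z)|\le1+40|y|\frac{|z|}q-\frac16\Big(\frac{|z|}q\Big)^2\le1+2400y^2.
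$$

This proves (13).

*A quadratic identity.* Define the entire function $P$ by $P(z^2)=1+B(z)^2/2$. On the real line, $\frac12\le P\le\frac32$. We factor $P$ in the manner of Fejér, Riesz and Akhiezer.

In the upper half-plane let $a=e^{u+iv}$, where $u$ is the Poisson integral of $\frac12\log P$ and $v$ is a harmonic conjugate. There, $\frac12\le|a|^2\le\frac32$. Near any real point, the real part of $\log a-\frac12\log P$ tends to zero at the axis. Write $a^*(\omega)=\overline{a(\bar\omega)}$. By Schwarz reflection, the formula $a=P/a^*$ in the lower half-plane extends $a$ to an entire function. Thus $aa^*=P$, and $|a|,|a^*|\le2\max(1,|P|)$ everywhere.

With $\omega=(z/200)^2$, define

$$
F_1(z)=\frac{a(\omega)+a^*(\omega)}2,\qquad F_2(z)=\frac{a(\omega)-a^*(\omega)}{2i},\qquad F_3(z)=\frac{B(z/200)}{\sqrt2}.
$$

These functions are entire and real on the real axis. The first two are even and the third is odd. From $aa^*=P$ and (13),

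$$
\sum_jF_j(z)F_j(-z)=1\quad(z\in\mathbb C),\qquad|F_j(z)|\le Ke^{y^2/8}\quad(|z|<200R). \tag{14}
$$

*Construction of the links.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-R,R]$ and to $0$ outside $[-2R,2R]$, with $|\chi'|,|\chi''|\le K$. For $N\sim N(0,1)$, put

$$
g_j(t)=\kappa\,\chi(t)\,\mathrm E\{F_j(t+iN)1(|N|\le R)\}.
$$

These functions are real by symmetry. By (14) and Cauchy's estimates, $F_j$ and its first two derivatives are bounded by $Ke^{(|N|+1)^2/8}$ at all points involved. This bound has a finite second moment. A small absolute $\kappa\le\frac12$ therefore gives $|g_j|\le\frac12$ and $|g_j'|,|g_j''|\le K$. Set $k_0=\kappa^2/3$.

*Verification of* (a). The second bound in (13) gives $|B''|\le K/L$ on $|z|^2\le L$. Hence

$$
F_3'(z)=(200\sqrt{2L})^{-1}+O(L^{-3/4}),\qquad|z|\le L^{1/4}.
$$

The event $|T+iN|>L^{1/4}$ has probability at most $Ke^{-c\sqrt L}$. By the Cauchy–Schwarz inequality, it contributes $O(e^{-c\sqrt L})$ to $\mathrm Eg_3'(T)$. This proves (a).

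*Verification of* (b). Let $V,V_1,V_2$ be independent $N(0,\frac12)$ variables. Then $N_\pm=V_1\pm V_2$ are independent standard normals. Put $\Omega=V+iV_1$ and $\zeta=u+iV_2$, so that $V\pm u+iN_\pm=\Omega\pm\zeta$. Then

$$
k(u)=k_0\,\mathrm E\Big\{I\sum_jF_j(\Omega+\zeta)F_j(\Omega-\zeta)\Big\},
$$

where $I$ is the product of the two cutoffs and the two indicators.

Let $|u|\le R/2$. On the event $\mathcal E=\{|\Omega|\le R/2,\ |V_2|\le R/2\}$ we have $I=1$. The variable $\Omega$ is rotation invariant and independent of $\zeta$. By the mean value property and (14), the contribution of $\mathcal E$ is exactly $k_0\Pr(\mathcal E)$. The integrand is bounded by the square integrable variable $Ke^{(N_+^2+N_-^2)/8}$, and $\Pr(\mathcal E^c)\le3e^{-R^2/4}$. Consequently,

$$
|k(u)-k_0|\le Ke^{-R^2/8},\qquad|u|\le R/2.
$$

Since $|k''|\le K$, Taylor's formula with step $e^{-R^2/16}$ gives $|k'(u)|\le Ke^{-R^2/16}$ for $|u|\le R/4$. Finally, $k$ and $k'$ are bounded, and $\Pr(|U|>R/4)\le2e^{-R^2/16}$. The left side in (b) is thus at most $K\exp(-L2^L/16)$, which suffices for large $L$. □

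**PROOF OF PROPOSITION 4.1.**

*Upper bound.* The estimator is equivariant and the loss is invariant under nonsingular linear maps, so take $\boldsymbol\Sigma=\mathbf I_p$. Write $\mathcal S=\mathcal S^{(W)}_{Y|\mathbf X}$, and let $\mathbf M_R$ be (5) with $\Psi$ in place of $\hat\Psi$. By (7) and (12), $\Psi(\mathbf s)=\Psi(\mathbf P_{\mathcal S}\mathbf s)$. Hence $\operatorname{Span}(\mathbf M_R)\subseteq\mathcal S$.

Suppose that $\log R>\max(6,2000\sqrt H/\lambda)$. Every unit vector $\mathbf v\in\mathcal S$ has $\mathbf v'\boldsymbol\Theta^{(W)}\mathbf v\ge\lambda$, so Proposition 3.3 gives $\Psi(t\mathbf v)>4$ for some $|t|\le R$. As $\Psi(0)\le1$, there is a point $\mathbf s_0$ with $\|\mathbf s_0\|\le R$ and $|\mathbf v'\nabla\Psi(\mathbf s_0)|\ge3/R$. By (4), the first two derivatives of $\Psi$ are bounded by $e^{KR^2}$ on $\|\mathbf s\|\le2R$. Thus $|\mathbf v'\nabla\Psi|\ge1/R$ on a ball of radius $e^{-KR^2}$ about $\mathbf s_0$. It follows that

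$$
\operatorname{Span}(\mathbf M_R)=\mathcal S,\qquad\mathbf M_R\succeq e^{-KR^2}\mathbf P_{\mathcal S}. \tag{15}
$$

Let $\mathcal E=\{\|\hat{\boldsymbol\Sigma}-\mathbf I_p\|\le\frac12\}$. The $\Delta\mathbf X_w$ are iid $N(0,2\mathbf I_p)$, so both $\mathrm E\|\hat{\boldsymbol\Sigma}-\mathbf I_p\|^2$ and $\Pr(\mathcal E^c)$ are at most $K/C$. Let $\tilde\Psi$ be $\hat\Psi$ with $\mathbf I_p$ in place of $\hat{\boldsymbol\Sigma}$, and let $\|\mathbf s\|\le2R$. The gradient $\nabla\tilde\Psi(\mathbf s)$ is an average of independent terms, with mean $\nabla\Psi(\mathbf s)$ and mean squared error at most $e^{KR^2}/C$. On $\mathcal E$ we have $C^{-1}\sum\|\Delta\mathbf X_w\|^2\le3p$, and therefore

$$
\|\nabla\hat\Psi\|\le e^{KR^2},\qquad\|\nabla\hat\Psi-\nabla\tilde\Psi\|\le e^{KR^2}\|\hat{\boldsymbol\Sigma}-\mathbf I_p\|.
$$

Integrating over $\mathbf s$ yields

$$
\mathrm E\{\|\hat{\mathbf M}_R-\mathbf M_R\|^21_{\mathcal E}\}\le e^{KR^2}/C. \tag{16}
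$$

We use the Davis–Kahan inequality in the following form [Yu, Wang and Samworth (2015)]. If $\mathbf M$ and $\hat{\mathbf M}$ are symmetric, and the $d$th and $(d+1)$st eigenvalues of $\mathbf M$ differ by $\delta>0$, then the projections on their leading $d$ eigenvectors differ by at most $K\|\hat{\mathbf M}-\mathbf M\|/\delta$. By (15) and (16), the risk is at most $e^{KR^2}/C$. Taking $\log R$ to be a large multiple of $1/\lambda$ proves the upper bound.

*A prior for the lower bound.* Let $\boldsymbol\Sigma=\mathbf I_p$. Let $Y$ take one fixed value in each slice, with

$$
\Pr(\tilde Y=h\mid\mathbf X=\mathbf x,W=w)=\{1+\sigma_h\gamma_w(\mathbf x)\}/H,
$$

where $(\sigma_h)=(1,-1,0,\dots,0)$ and $|\gamma_w|\le\frac12$. Then $f_{wh}\ge1/(2H)$. Gaussian integration by parts gives

$$
\boldsymbol\Theta_w\succeq2H^{-2}\,\mathrm E\{\nabla\gamma_w(\mathbf X_w)\}\,\mathrm E\{\nabla\gamma_w(\mathbf X_w)\}'. \tag{17}
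$$

Split the subpopulations into $d$ blocks, each of size at least $\lfloor C/d\rfloor$. In block $j\ge2$, take $\boldsymbol\mu_w=0$ and $\gamma_w(\mathbf x)=\frac12\tanh x_{j+1}$.

For the first block, let $\mathbf e_j$ denote the coordinate vectors, and put $\boldsymbol\beta_\alpha=\mathbf e_1\cos\alpha+\mathbf e_2\sin\alpha$ and $\rho=1+1/(2\tau^2)$. Draw $\boldsymbol\mu_w\sim N(0,\tau^2\mathbf I_p)$, uniform signs $\xi_w$ and uniform indices $J_w\in\{1,2,3\}$, all independently. Set

$$
\gamma_w(\mathbf x)=\xi_w\,g_{J_w}\big(\boldsymbol\beta_\alpha'(\mathbf x-\rho\boldsymbol\mu_w)/\sqrt\rho\big). \tag{18}
$$

Let $Q_\alpha$ be the resulting marginal law of the data.

*The prior concentrates on $\mathcal P_d(\lambda)$.* Given $\boldsymbol\mu_w$, the argument in (18) at $\mathbf x=\mathbf X_w$ is normal with variance $1/\rho\le1$. Its mean is centered under the prior, with variance $(\rho-1)/(2\rho)\le\frac12$. Hence, with probability at least $1/6$, this mean lies in $[-1,1]$ and $J_w=3$. In that case, Lemma A.2(a) and (17) give $\boldsymbol\Theta_w\succeq(c/L)\boldsymbol\beta_\alpha\boldsymbol\beta_\alpha'$.

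With prior probability tending to one as $C\to\infty$, uniformly in $L$ and $\alpha$, this occurs in at least a twelfth of the first block, and also $C^{-1}\sum\|\boldsymbol\mu_w\|^2\le2p\tau^2$. Applying (17) to the other blocks, we then have $\theta_d\ge c_1/L$ for a constant $c_1>0$, and

$$
\mathcal S^{(W)}_{Y|\mathbf X}=\operatorname{Span}(\boldsymbol\beta_\alpha,\mathbf e_3,\dots,\mathbf e_{d+1}).
$$

Choose $L=\lfloor c_1/\lambda\rfloor$, with $\lambda_0$ small enough for Lemma A.2 to apply.

*The law of a pair.* Consider a subpopulation in the first block and drop its index. Let $\bar{\mathbf X}$ be the mean of its two predictor vectors. The two arguments in (18) are $V\pm U_\alpha$, where

$$
V=\boldsymbol\beta_\alpha'(\bar{\mathbf X}-\rho\boldsymbol\mu)/\sqrt\rho,\qquad U_\alpha=\boldsymbol\beta_\alpha'\Delta\mathbf X/(2\sqrt\rho).
$$

The choice of $\rho$ gives

$$
\operatorname{Cov}(\bar{\mathbf X}-\rho\boldsymbol\mu,\bar{\mathbf X})=(\tau^2+\tfrac12-\rho\tau^2)\mathbf I_p=0,\qquad\operatorname{Cov}(\bar{\mathbf X}-\rho\boldsymbol\mu)=\tfrac\rho2\mathbf I_p.
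$$

Also $\Delta\mathbf X$ is independent of $(\bar{\mathbf X},\boldsymbol\mu)$. Thus $V\sim N(0,\frac12)$ is independent of $(\mathbf X^1,\mathbf X^2)$. Averaging over $\xi$, $J$ and $V$, we obtain

$$
Q_\alpha(\tilde Y^1=h,\tilde Y^2=l\mid\mathbf X^1,\mathbf X^2)=\{1+\sigma_h\sigma_l\,k(U_\alpha)\}/H^2. \tag{19}
$$

*Two-point comparison.* The law of the predictors is free of $\alpha$, and $|k|\le\frac14$. By (19), the chi-squared divergence between the laws of one pair under $Q_\alpha$ and $Q_0$ is at most $2\mathrm E\{k(U_\alpha)-k(U_0)\}^2$. The variables $U_t$ and $\dot U_t=dU_t/dt$ are independent centered normals with variance $1/(2\rho)\le\frac12$. By Lemma A.2(b),

$$
\mathrm E\{k(U_\alpha)-k(U_0)\}^2\le\alpha\int_0^\alpha\mathrm E\{k'(U_t)^2\dot U_t^2\}\,dt\le\tfrac12\alpha^2\exp(-2^L).
$$

The pairs are independent under $Q_\alpha$, so the Kullback–Leibler divergence of $Q_\alpha$ from $Q_0$ is at most $C\alpha^2\exp(-2^L)$. Take $\alpha^2=\frac12\min\{1,\exp(2^L)/C\}$. Pinsker's inequality then bounds the total variation distance by $\frac12$.

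The two target projections are at distance $\sin\alpha$. Under one of the two laws, any estimator therefore errs by at least $\frac12\sin\alpha$ with probability at least $\frac14$. For $C\ge C_0$, the exceptional event for the prior has probability at most $\frac18$. The maximal risk is thus at least $(\sin^2\alpha)/32$. Since $2^L\ge e^{c/\lambda}$, the lower bound follows. □

**PROOF OF PROPOSITION 4.2.** Take $\boldsymbol\Sigma=\mathbf I_p$ as before. The matrix in braces in (6) has expectation

$$
\frac1C\sum_{w,h}\boldsymbol\nu_{wh}\boldsymbol\nu_{wh}'+\Big(\frac1C\sum_{w,h}f_{wh}^2\Big)\mathbf I_p
$$

and mean squared error at most $K/C$. The first term lies between $\varepsilon\boldsymbol\Theta^{(W)}$ and $\boldsymbol\Theta^{(W)}$, so the eigenvalue gap is at least $\varepsilon\lambda$. On the event $\|\hat{\boldsymbol\Sigma}-\mathbf I_p\|\le\frac12$, standardizing adds a mean squared error of at most $K/C$, and the complement has probability at most $K/C$. The Davis–Kahan inequality gives the upper bound.

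If $m=2$ and the means are equal, use $\mathbf X^1_{w+1}$ in place of $\mathbf X_w^3$, with indices taken cyclically. The expectation is unchanged, and only neighboring summands are dependent, so the same bound holds.

For the lower bound, with any fixed $m\ge2$, change the first block of the preceding prior to $\boldsymbol\mu_w=0$ and $\gamma_w(\mathbf x)=\xi_wb\tanh(\boldsymbol\beta_\alpha'\mathbf x)$. By (17), $\theta_d\ge\lambda$ when $b^2=K\lambda\le\frac14$. After averaging over $\xi_w$, the conditional probability of any $m$ slice labels is at least $(2H)^{-m}$ and contains only even powers of $b$. Its values under $\alpha$ and $0$ differ by at most $Kb^2\alpha\sum_j\|\mathbf X_w^j\|$. The total Kullback–Leibler divergence is therefore at most $KC\lambda^2\alpha^2$. The two-point comparison with $\alpha^2=c\min\{1,(\lambda^2C)^{-1}\}$ completes the proof. □

**PROOF OF PROPOSITION 4.3.** For (a), we have $\log R=\frac14\log\log C$ and $e^{KR^2}=C^{o(1)}$. When the constant in (a) is large enough, (15) applies for large $C$, and the nonzero eigenvalues of $\mathbf M_R$ exceed $2C^{-1/4}$. By (16), $\|\hat{\mathbf M}_R-\mathbf M_R\|<C^{-1/4}$ except with probability at most $C^{-1/2+o(1)}$. Weyl's inequality then gives $\hat d=d$. The risk bound is $e^{KR^2}/C$, as in Proposition 4.1.

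For (b), a small enough constant ensures that $\exp(2^L)\ge C^2$, so the two-point comparison bounds the risk away from zero. For the test, let $Q_*$ be the law obtained by replacing (18) with $\gamma_w=\xi_w\sqrt{k_0}$. For large $C$, this prior is supported on $\mathcal P_{d-1}(\lambda)$. Its pairs follow (19) with $k_0$ in place of $k(U_\alpha)$. By Lemma A.2(b), the Kullback–Leibler divergence of $Q_0$ from $Q_*$ is at most $2C\exp(-2^L)\to0$. The prior defining $Q_0$ gives $\mathcal P_d(\lambda)$ probability tending to one, and the claim follows. □
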